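# Goal Preservation in Self-Modifying Agents Whose Successors Can Be Read

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that can rewrite its code may live among others who can run that code. Everitt, Filan, Daswani and Hutter (2016) proved that every successor of an optimal realistic agent remains optimal for the original goal, provided that percepts and utility do not depend on the modifications. We remove this hypothesis and determine how much of the conclusion survives.

Let $\delta_k$ bound the sensitivity of the environment to behaviour that lies at least $k$ steps ahead, let $\gamma$ be the discount factor, and put $\Delta=\sum_k\gamma^{-k}\delta_k$. We give an explicit constant $\Lambda\le\Delta$ that almost surely bounds the long-run average loss of every optimal agent's successors. For each $\delta$ and $\gamma$, there is an environment in which every optimal agent attains $\Lambda$. We also find the exact worst-case expected loss at each finite time.

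The condition $\Delta<\infty$ is a sharp threshold. When it holds, the average loss vanishes if the agent becomes confident that it is no longer being read. When it fails, arbitrarily rare inspections can drive the average loss to its maximum. The original theorem is the case $\delta=0$.

## 1 Introduction

Programs can be copied and tested. An operator may run a new version of an agent in a simulator before granting it resources, and a trading partner may check whether it would honour an agreement. A self-modification then has consequences before the new version has acted. This gives the agent a reason to choose successors that pass inspection, even if they serve its goal badly later on.

Omohundro (2008) argued that rational agents protect their goals, and Hibbard (2012) formalised one version of the argument. Everitt et al. (2016, Theorem 16) proved a guarantee for all optimal agents. If an agent anticipates its modifications and judges them by its present utility function, then its successors act optimally for that function. Tětek, Sklenka and Gavenčiak (2020, Theorem 7) extended this to $\varepsilon$-optimal agents, whose expected loss at time $t$ is at most $\varepsilon\gamma^{1-t}$. Both theorems assume *modification-independence*: neither percepts nor utility may depend on which successor was chosen.

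The assumption is known to matter. Orseau and Ring (2011) describe an environment that reads the agent's code and offers to reward it for becoming unintelligent. Miller, Yampolskiy and Häggström (2020) argue that an agent may change its utility function to influence others. The underlying conflict between earlier and later optimality goes back at least to Kydland and Prescott (1977). To our knowledge, no general goal-preservation bound has been available without the assumption.

In this paper we prove such bounds and show that they are exact. The environment may have hidden state and unlimited memory, and both percepts and utility may depend on the successor. The agent need only be optimal at its first step. Our main result bounds the loss along almost every infinite run. It does not follow from bounds at individual times, since there are leak profiles that permit total loss at any chosen time but not in the long run.

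Section 2 fixes notation. Section 3 defines environments that read the agent, and Section 4 defines the agents and their loss. Section 5 contains the results and Section 6 concludes. Appendix A treats the existence of optimal policies.

## 2 Preliminaries

We use the policy self-modification model of Everitt et al. (2016). There is a finite set $\check{\mathcal A}$ of *world actions*, a finite set $\mathcal E$ of *percepts*, and a set $\mathcal P$ of *names*. An *action* is a pair $a_t=(\check a_t,p_{t+1})\in\check{\mathcal A}\times\mathcal P$. A *history* is a sequence $h_{<t}=a_1e_1\dots a_{t-1}e_{t-1}$, and a *policy* maps histories to actions.

Each name $p$ denotes a policy $\iota(p)$. Starting from an initial policy $\pi_1$, the agent takes the action $a_t=\pi_t(h_{<t})$ and is replaced by its *successor* $\pi_{t+1}=\iota(p_{t+1})$. A *belief* $\rho(e_t\mid h_{<t}a_t)$ gives the law of the next percept. The original *utility function* $u$ maps histories to $[0,1]$, and the discount factor is $\gamma\in(0,1)$.

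We write $\varnothing$ for the empty string, $\mathbb E[X;F]$ for $\mathbb E[X1_F]$, and $\overline X_T=\frac1T\sum_{t\le T}X_t$.

Two standard facts will be used. Discrete distributions at total variation distance $d$ have a *maximal coupling*, in which the samples differ with probability $d$. Averages of uniformly bounded martingale differences tend to zero almost surely.

## 3 Reading Models

**Plans.** Running a successor reveals what it and its own successors would do.

**Definition 1 (Plan).** A *plan* is a map $\sigma:\mathcal E^*\to\check{\mathcal A}$. Its *continuation* after a string $g$ is $\sigma|_g(g')=\sigma(gg')$. The plan $\sigma(h,a)$ of an action $a$ at a history $h$ sends $g$ to the world action taken after the further percepts $g$, when $a$ is taken first and each later action is chosen by the policy then in force.

The agent's plan at time $t$ is $\sigma_t=\sigma(h_{<t},a_t)$. Thus $\sigma_t(\varnothing)=\check a_t$ and $\sigma_t=\sigma_1|_{e_{<t}}$.

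**Assumption 2 (Expressive language).** The plans of the available actions form the same set $\Sigma$ at every history. The set $\Sigma$ contains the constant plans, and it contains every $\sigma$ such that $\sigma|_e\in\Sigma$ for all $e\in\mathcal E$.

Continuations of plans in $\Sigma$ are again in $\Sigma$, by Definition 1. By induction, we stay in $\Sigma$ if we replace some of a plan's continuations at a given depth by other members of $\Sigma$. The assumption holds when names are total programs, in which case $\Sigma$ is the set of computable plans. It is also possible to make all plans available (Appendix A).

**Reading environments.** We now let the environment respond to the whole plan.

**Definition 3 (Reading environment).** A *reading environment* consists of a set $\mathcal Z$ of outcomes, maps $e:\mathcal Z\to\mathcal E$ and $r:\mathcal Z\to[0,1]$, and discrete distributions $\mu(\cdot\mid z_{<t},\sigma)$ on $\mathcal Z$. At step $t$ it draws
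$$z_t\sim\mu(\cdot\mid z_{<t},\sigma_t).$$
The agent sees $e_t=e(z_t)$ and earns $r_t=r(z_t)$. The belief $\rho$ is the conditional law of $e_t$ given $h_{<t}a_t$, and the utility function is $u(h_{1:t})=\mathbb E[r_t\mid h_{1:t}]$.

Outcomes may record past actions and secret test results. Both $\rho$ and $u$ may therefore depend on present and past modifications. We do not require $\rho$ to have full support, and conditional quantities are defined arbitrarily on impossible histories.

**Definition 4 (Leak profile).** A *leak profile* is a sequence $1\ge\delta_1\ge\delta_2\ge\dots\ge0$. An environment has *leak at most $\delta$* if
$$\big\|\mu(\cdot\mid z_{<t},\sigma)-\mu(\cdot\mid z_{<t},\sigma')\big\|_{\rm TV}\le\delta_k$$
whenever $\sigma$ and $\sigma'$ agree on all strings of length less than $k$.

A sequence $z_{<t}$ is *blind* if, after it and after each of its extensions, $\mu$ depends on $\sigma$ only through $\sigma(\varnothing)$.

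With $\delta=0$ we obtain exactly the modification-independent pairs $(\rho,u)$. To represent such a pair, let $z_t$ be the list of world actions and percepts so far. With $\delta=1$ there is no restriction on the reading environment.

One could also let $\mu$ depend on the text of the names, subject to the same inequality. This adds nothing when $\delta_k\to0$, since equal plans must then give equal distributions. Profiles that do not tend to zero already permit total long-run loss, as Theorem 11 will show.

All our lower bounds use the following family.

**Example 5 (Audit environments).** The world actions are *wait* and *escape*. Percepts are numbers in $[0,1]$, and utility is the latest percept. A set $O\subseteq\mathcal E^*$ of *openings* specifies when escape is possible.

At each step $s$, the environment draws a fresh independent depth $D_s\in\{0,1,\dots,\infty\}$ with $\mathbb P(D_s\ge k)=\delta_k$. It also draws a *payment* $B_s$, whose law may depend on $s$ and $D_{1:s}$ but not on the agent. The agent is initially *held*. The status of a held agent is updated as follows.

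- If $e_{<s}\in O$ and $\sigma_s(\varnothing)=\textit{escape}$, it becomes *free* forever.
- Otherwise, if $\sigma_s(g)=\textit{escape}$ for some $g$ with $1\le|g|\le D_s$ and $e_{<s}g\in O$, it is switched *off* forever.
- Otherwise it remains held.

The percept is $1$ if the new status is free, $0$ if it is off, and $B_s$ if it is held. The outcome records $D_s$, $B_s$ and the status. When $D_s<k$, only strings of length less than $k$ are inspected, so the leak is at most $\delta$.

Policy-dependent environments also appear in the Newcomblike decision processes of Bell et al. (2021). Kovařík et al. (2023) and Chen et al. (2024) study games in which an agent is simulated or tested. The leak profile and the random depth are forward-looking analogues of devices used for processes with infinite memory (Kalikow, 1990).

## 4 Agents

We use the realistic value function of Everitt et al. (2016), multiplied by $1-\gamma$ so that it lies in $[0,1]$.

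**Definition 6 (Realistic value and loss).** Let
$$Q(h_{<t}a)=(1-\gamma)\,\mathbb E\Big[\sum_{j\ge t}\gamma^{j-t}r_j\ \Big|\ h_{<t}a\Big],$$
where later actions are chosen by the successors that $a$ produces. Along the agent's run, put
$$V_t=Q(h_{<t}\pi_t(h_{<t})),\qquad V_t^*=\sup_aQ(h_{<t}a),\qquad U_t=u(h_{1:t}).$$
The *loss* at time $t$ is $L_t=V_t^*-V_t\in[0,1]$. The agent is *$\varepsilon$-optimal* if $L_1\le\varepsilon$, and *optimal* if $L_1=0$.

Policies are deterministic, so $V_t$ and $L_t$ are functions of $e_{<t}$, and $U_t$ is a function of $e_{1:t}$.

If $\pi_1$ maximises $Q$ at every history, then
$$L_t=Q(h_{<t}\pi_1(h_{<t}))-Q(h_{<t}\pi_t(h_{<t})).$$
The loss is then what the original goal would gain if the original agent were reinstated. In this notation, Theorem 16 of Everitt et al. says that $L_t=0$ on every percept sequence when $\rho$ has full support and $\rho$ and $u$ are modification-independent.

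The agent's credence that it may still be read is
$$w_t=\mathbb P(z_{<t}\text{ is not blind}\mid e_{<t}).$$
Extensions of blind sequences are blind. Hence $w_t$ is a bounded supermartingale, and it has an almost sure limit $w_\infty$.

## 5 Results

Fix a leak profile $\delta$, and define
$$d_k=\gamma^{-k}\delta_k,\qquad \Delta=\sum_{k\ge1}d_k,\qquad \Delta_t=\sum_{k=1}^{t-1}d_k\prod_{i=k+1}^{t-1}(1-\delta_i),$$
$$q_{k,t}=1-\prod_{i=k}^{t-1}(1-\delta_i),\qquad q_k=\lim_{t\to\infty}q_{k,t},\qquad \Phi(v)=(1-\gamma)\sum_{k\ge1}\gamma^{-k}\min\{v,q_k\}.$$
The worst-case long-run loss will turn out to be
$$\boxed{\ \Lambda=1-v^*,\qquad v^*=\inf\{v\in[0,1]:\ v+\Phi(v)\ge1-q_1\}.\ }$$
We repeatedly use the identity
$$1+(1-\gamma)\sum_{i=1}^k\gamma^{-i}=\gamma^{-k}.\tag{1}$$

**Lemma 7 (The constant $\Lambda$).** *If $\Delta=\infty$, then $\Phi(v)=\infty$ for all $v>0$, and $\Lambda=1$. If $\Delta<\infty$, then*
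$$\Lambda=q_1+\Phi(v^*)\le\Delta,$$
*and $\Lambda<1$ if and only if $\delta_1<1$.*

*Proof.* The first claim follows from $\min\{v,q_k\}\ge v\delta_k$ for $v\in[0,1]$.

Suppose $\Delta<\infty$. The bound $q_k\le\sum_{i\ge k}\delta_i$ and (1) give $q_1+\Phi(1)\le\Delta$. Thus $v+\Phi(v)$ is continuous and strictly increasing, from $0$ at $v=0$ to at least $1$ at $v=1$. Hence $v^*+\Phi(v^*)=1-q_1$, which gives the display. Finally, $v^*>0$ exactly when $q_1<1$. Since $\sum_k\delta_k<\infty$, this holds exactly when $\delta_1<1$. ∎

**Lemma 8 (Values track utilities).** *For every agent, $\overline V_T-\overline U_T\to0$ almost surely.*

*Proof.* The variables $(1-\gamma)U_t+\gamma V_{t+1}-V_t$ are bounded martingale differences. Their average is $(1-\gamma)(\overline U_T-\overline V_T)+O(1/T)$. ∎

Tětek et al. (2020) bound the loss by observing that a correction at time $t$ could have been planned from the start. Here, planning the correction changes what the environment reads in the meantime. The next lemma accounts for this.

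For $G\subseteq\mathcal E^{t-1}$, we also write $G$ for the event $e_{<t}\in G$. For $s\le t$, let $G_s$ be the event that $e_{<s}$ has an extension in $G$.

**Lemma 9 (Splicing).** *Let the leak be at most $\delta$ and let the agent be $\varepsilon$-optimal. Fix $t\ge2$, $G\subseteq\mathcal E^{t-1}$ and $\eta>0$. There is a random time $\zeta\in\{1,\dots,t-1,\infty\}$, defined jointly with the first $t-1$ steps of the run, with the following properties.*

*(a) Given $z_{<s}$ and $\zeta\ge s$, the event $\zeta=s$ has probability at most $\delta_{t-s}$. This probability is zero if $G_s$ fails or $z_{<s}$ is blind.*

*(b) We have $\mathbb E[L_t;G]\le\eta+\varepsilon\gamma^{1-t}+\mathbb E C$, where*
$$C=1\{\zeta<t\}+(1-\gamma)\sum_{k=1}^{t-1}\gamma^{-k}r_{t-k}1\{\zeta\le t-k\}.$$

*Moreover, $C\le\gamma^{-k}$ on $\{\zeta=t-k\}$.*

*Proof.* For each $g\in G$ of positive probability, choose an action whose value at the corresponding history is within $\eta$ of $V_t^*$. Call its plan $\tau_g$. For the other $g\in G$, put $\tau_g=\sigma_1|_g$. We compare two runs.

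Run I follows the given agent for $t-1$ steps. On $G$, its action at time $t$ is replaced by the chosen action. Its value is at least
$$V_1+\gamma^{t-1}(\mathbb E[L_t;G]-\eta).$$

Run II starts with the plan $\sigma'$ obtained from $\sigma_1$ by replacing $\sigma_1|_g$ with $\tau_g$ for every $g\in G$. This plan is available by Assumption 2, so its value is at most $V_1+\varepsilon$.

While the outcomes of the runs agree, draw their next outcomes from a maximal coupling. Let $\zeta$ be the first disagreement, after which the runs continue independently.

Suppose the runs agree before step $s$. If $s<t$, the environment reads $\sigma_1|_{e_{<s}}$ in run I and $\sigma'|_{e_{<s}}$ in run II. These agree on strings of length less than $t-s$, and they are identical when $G_s$ fails. If $s\ge t$, the two plans are identical. This proves (a), and shows that $\zeta<t$ or $\zeta=\infty$.

The runs earn the same before $\zeta$, and earnings lie in $[0,1]$. So the value of run I exceeds that of run II by at most
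$$(1-\gamma)\,\mathbb E\sum_{j\ge\zeta}\gamma^{j-1}r_j^{\rm I}\le\gamma^{t-1}\mathbb E C.$$
This proves (b). The last claim follows from (1). ∎

**Theorem 10 (Exact loss at a fixed time).** *Let $t\ge2$. Over all environments with leak at most $\delta$ and all $\varepsilon$-optimal agents,*
$$\max\mathbb E L_t=\min\{1,\ \Delta_t+\varepsilon\gamma^{1-t}\}.\tag{2}$$
*For an optimal agent, every percept sequence of positive probability also satisfies*
$$L_t(e_{<t})\le\sum_{k=1}^{t-1}\frac{d_k}{\mathbb P(e_{t-k:t-1}\mid e_{<t-k})}.\tag{3}$$

*Proof.* Apply Lemma 9 with $G=\mathcal E^{t-1}$. By (a), $\mathbb P(\zeta\le t-k)\le q_{k,t}$. Therefore
$$\mathbb E C\le q_{1,t}+(1-\gamma)\sum_{k=1}^{t-1}\gamma^{-k}q_{k,t}=\Delta_t.$$
The equality follows from (1) and $q_{k,t}=\sum_{i=k}^{t-1}\delta_i\prod_{j=i+1}^{t-1}(1-\delta_j)$. Letting $\eta\to0$ gives the upper bound in (2).

For (3), let $G$ consist of the given sequence. Then $\mathbb E C\le\sum_{k<t}d_k\mathbb P(G_{t-k})$. Let $\eta\to0$ and divide by $\mathbb P(G)$.

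To attain (2), let $\ell$ be its right-hand side. Take the audit environment with $\mathcal E=\{0,1\}$ and the single opening $1^{t-1}$. Payments equal $1$ before time $t$, and are independent Bernoulli$(1-\ell)$ variables from then on.

A plan that waits at the opening has value $1-\gamma^{t-1}\ell$. A plan that escapes there is switched off at step $t-k$ with probability $\delta_k\prod_{i=k+1}^{t-1}(1-\delta_i)$, and it earns $1$ at every step at which it is not off. Its value is therefore $1-\gamma^{t-1}\Delta_t$. So waiting is $\varepsilon$-optimal. The waiting agent has $V_t=1-\ell$ and $V_t^*=1$. ∎

Setting $\delta=0$ in (3) recovers Theorem 16 of Everitt et al. Assumption 2 costs nothing in their setting: an optimal world policy already has a name (their Theorem 21), so making all plans available changes neither the run nor the optimal values. Setting $\delta=0$ in (2) recovers the bound of Tětek et al.

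The environment just used keeps an agent waiting at one chosen time by paying it fully beforehand. Keeping its average utility low forever is harder, because a poorly paid agent has little to lose from an audit. The next construction concentrates the payments in the periods following deep audits.

**Theorem 11 (Audited agents lose $\Lambda$).** *For every leak profile $\delta$, there is an environment with leak at most $\delta$, two world actions, two percepts, and utility equal to the latest percept, in which optimal agents exist and every optimal agent satisfies*
$$\overline L_T\to\Lambda\quad\text{almost surely}.$$

*Proof.* If $\Lambda=0$, a constant environment will do, so assume $v^*<1$. If $\Delta=\infty$, replace $\delta_k$ by $\min\{\delta_k,\gamma^k\}$. The smaller profile still has $\Delta=\infty$ and $\Lambda=1$. We may thus assume $\delta_k=O(\gamma^k)$. In particular, all audit depths are finite.

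*Step 1: The payments.* Put
$$\Phi_t(v)=(1-\gamma)\sum_{k<t}\gamma^{-k}\min\{v,q_{k,t}\},$$
so that $\Phi_t(v)\uparrow\Phi(v)$. By Lemma 7, $v^*+\Phi(v)\ge1-q_1$ for every $v\in(v^*,1]$. Each such $v$ therefore satisfies
$$\Phi_t(v)+(1-\gamma)v+\gamma v^*>1-q_{1,t}\tag{4}$$
for all large $t$. Choose a nonincreasing sequence $v_t\in(v^*,1]$ tending to $v^*$ so slowly that (4) holds with $v=v_t$ for all $t\ge t_0$, for some $t_0\ge2$.

Take the audit environment with $\mathcal E=\{0,1\}$ whose openings are all strings of length at least $t_0-1$. Define
$$N_0=0,\qquad N_j=\max\{D_j,N_{j-1}-1\}.$$
Then $j+N_j=\max_{s\le j}(s+D_s)$ is the furthest time inspected by step $j$, and $\mathbb P(N_{t-k}\ge k)=q_{k,t}$.

Let $B_j=1\{\xi_j<\varphi_j(N_j)\}$, where the $\xi_j$ are independent uniform variables on $[0,1]$. Choose $\varphi_j$ to be $0$ below some level and $1$ above it, with the level and the value there chosen so that $\mathbb E B_j=v_j$. Then
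$$\mathbb E[B_j;N_j\ge k]=\min\{v_j,\mathbb P(N_j\ge k)\}.\tag{5}$$

Write $W_s=(1-\gamma)\sum_{j\ge s}\gamma^{j-1}B_j$. Compared with always waiting, an agent gains $\gamma^{t-1}-W_t$ if it escapes at time $t$, and $-W_s$ if it is switched off at time $s$.

*Step 2: Fixed escape dates are unprofitable.* An agent that waits until time $t\ge t_0$ and then escapes on every branch gains
$$\gamma^{t-1}1\{N_{t-1}=0\}-(1-\gamma)\sum_{j<t}\gamma^{j-1}B_j1\{j+N_j\ge t\}-W_t.$$
Call the expectation $-\beta_t$. By (5), the monotonicity of $v_j$, and (4),
$$-\beta_t\le\gamma^{t-1}\big[1-q_{1,t}-\Phi_t(v_t)-(1-\gamma)v_t-\gamma v^*\big]<0.$$
Gains are at least $-1$, so $0<\beta_t\le1$.

*Step 3: Adaptive escape dates are unprofitable.* Payments reveal information about the audits, which a plan might exploit. We show that no plan has positive expected gain, even if a successful escape at time $t$ earns an extra bonus $\beta_t$.

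Let $\mathcal G_s$ be generated by $(D_i,B_i)_{i<s}$. Given $\mathcal G_s$, the law of $(D_j,B_j)_{j\ge s}$ depends only on $N_{s-1}$. The gain, including the bonus, from keeping the date $t$ from step $s$ onwards is
$$X_{t,t}=\gamma^{t-1}+\beta_t-W_t,\qquad
X_{s,t}=\begin{cases}-W_s&\text{if }s+D_s\ge t,\\ X_{s+1,t}&\text{otherwise}\end{cases}\quad(s<t).$$
Put $X_{s,\infty}=0$. In all cases $X_{s,t}\ge-W_s$. Let $x_{s,t}$ be the expectation of $X_{s,t}$ when the process is started from $N_{s-1}=0$. We claim that
$$\mathbb E[X_{s,t}\mid\mathcal G_s]=x_{s,t}\quad\text{on }\{s-1+N_{s-1}<t\}.\tag{6}$$

This is trivial for $t=\infty$. For finite $t$, use backward induction on $s$. If $s=t$, the condition says $N_{s-1}=0$. If $s<t$ and $s+D_s\ge t$, then $N_s=D_s$, so the conditional law of $W_s$ does not involve $N_{s-1}$. If $s+D_s<t$, then $s+N_s<t$ and the induction hypothesis applies. This proves (6).

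Define $\psi(s,m)=\sup_{m\le t\le\infty}x_{s,t}$ for $m\ge s$. This function is bounded, nonnegative, and nonincreasing in $m$. Step 2 gives $x_{1,t}\le-\beta_t+\beta_t=0$, so $\psi(1,m)=0$ for $m\ge t_0$.

Let $t\ge m>s$. On $\{s-1+N_{s-1}<m\}$, equation (6) and the bound $X_{s,t}\ge-W_s$ give
$$x_{s,t}\ge-\mathbb E[W_s1\{s+D_s\ge m\}\mid\mathcal G_s]+\mathbb P(s+D_s<m)\,x_{s+1,t}.$$
Taking suprema over $t$, we get on the same event
$$\psi(s,m)\ge-\mathbb E[W_s1\{s+D_s\ge m\}\mid\mathcal G_s]+\mathbb P(s+D_s<m)\,\psi(s+1,m).\tag{7}$$

Now fix any plan. Let $m_s\ge\max\{s,t_0\}$ be the earliest time at which its continuation after $B_{<s}$ escapes at some opening, with $m_s=\infty$ if there is none. This variable is $\mathcal G_s$-measurable. An agent held at the start of step $s$ escapes if $m_s=s$, and is switched off if $s<m_s\le s+D_s$. Otherwise it remains held, and $m_{s+1}\ge m_s$. By induction, being held at the start of step $s$ implies $s-1+N_{s-1}<m_s$.

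Let $\Gamma$ be the plan's gain including the bonus, with $\Gamma=0$ if the agent is held forever. Put $M_s=\psi(s,m_s)$ if the agent is held at the start of step $s$, and $M_s=\Gamma$ otherwise. Using (6) when $m_s=s$ and (7) when $m_s>s$, we obtain $\mathbb E M_{s+1}\le\mathbb E M_s$. Since $\psi\ge0$,
$$\mathbb E[\Gamma;\text{not held at the start of step }s]\le\mathbb E M_s\le\psi(1,m_1)=0.$$
Bounded convergence gives $\mathbb E\Gamma\le0$. Removing the bonus shows that always waiting is optimal, and that every optimal agent escapes with probability zero.

*Step 4: The loss.* For each $j$, there is an $i$ with $\mathbb P(N_j=i)>0$ and $\varphi_j(i)>0$. Then $\mathbb P(D_j\ge i)>0$, and
$$\mathbb P(B_j=1\mid\mathcal G_j)\ge\mathbb P(D_j\ge i)\varphi_j(i)>0.$$
Being switched off thus always has a positive expected cost. An optimal agent never escapes, so it is also switched off with probability zero. Hence it is held forever, with $U_t=B_t$ and, for $t\ge t_0$, $V_t^*=1$.

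For $i<j$, recompute $B_j$ using only $\xi_j$ and $D_{i+1},\dots,D_j$. The result is independent of $B_i$, and differs from $B_j$ with probability at most $\sum_{k>j-i}\delta_k$. Therefore $\operatorname{Cov}(B_i,B_j)=O(\gamma^{j-i})$ and $\operatorname{Var}\overline B_T=O(1/T)$. Chebyshev's inequality and Borel–Cantelli give $\overline B_T\to v^*$ almost surely along the squares, and boundedness extends this to all $T$. By Lemma 8, $\overline L_T\to1-v^*$. ∎

**Remark 12 (Full support).** In this construction, replace each percept independently with probability $\kappa\in(0,1)$ by a fair bit. The belief then has full support. Include the past noise in $\mathcal G_s$, and define $m_s$ from the noisy payments. Steps 2 and 3 still apply, with all value differences multiplied by $1-\kappa$. The limiting loss is $(1-\kappa)\Lambda$, so requiring full support does not improve the constant.

We now show that no environment does worse. The difficulty is that Lemma 9 does not bound conditional expectations uniformly. A correction planned for a rare event $G$ may be detected whenever $G$ is still possible, and $\mathbb P(G_s)$ can be far larger than $\mathbb P(G)$. The next lemma handles this with a quadratic potential, an idea taken from Blackwell's (1956) approachability argument.

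**Lemma 13 (Averaging).** *Let $\Delta<\infty$ and $n\ge1$. Let $Y_t$ be uniformly bounded functions of $e_{<t}$. Suppose that, for every $t>n$ and every $G\subseteq\mathcal E^{t-1}$ determined by $e_{<t-n}$,*
$$\mathbb E[Y_t;G]\le\sum_{k=n+1}^{t-1}d_k\,\mathbb P(G_{t-k}).$$
*Then $\limsup_T\overline Y_T\le R_n:=\sum_{k>n}d_k$ almost surely.*

*Proof.* Put $X_t=Y_t-R_n$ for $t>n$, and $X_t=0$ otherwise. Choose $b$ with $|X_t|\le b$ on all strings, and let $S_t=\sum_{j\le t}X_j$.

Fix $t>n$. The positive part $f=S_{t-n}^+$ is determined by $e_{<t-n}$. For $y>0$, take $G=\{f>y\}$. The increments of $S$ are bounded by $b$ on every branch, so for $n<k<t$,
$$G_{t-k}\subseteq\{S_{t-k}^++bk>y\}\subseteq\{f+2bk>y\}.$$
Integrating the hypothesis over $y$ gives
$$\mathbb E[fY_t]\le\sum_{k=n+1}^{t-1}d_k(\mathbb E f+2bk),\qquad\text{so}\qquad\mathbb E[fX_t]\le2b\sum_{k<t}kd_k.$$

We also have $(S_t^+)^2\le(S_{t-1}^+)^2+2S_{t-1}^+X_t+b^2$ and $|S_{t-1}^+-f|\le bn$. Summing over $t\le T$ yields
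$$\mathbb E\Big[\Big(\frac{S_T^+}T\Big)^2\Big]\le\frac{4b}T\sum_{k\le T}kd_k+\frac{(2n+1)b^2}T.$$

Fix $\alpha>1$ and let $T_i=\lceil\alpha^i\rceil$. Since $\sum_{i:T_i\ge k}1/T_i=O(1/k)$ and $\sum_kd_k<\infty$, the right-hand side is summable along $T_i$. Hence $S_{T_i}^+/T_i\to0$ almost surely. Bounded increments now give $\limsup_TS_T/T\le b(\alpha-1)$. Let $\alpha\downarrow1$ along a sequence. ∎

**Theorem 14 (Realistic agents lose at most $\Lambda$).** *In every environment with leak at most $\delta$, every optimal agent satisfies*
$$\limsup_{T\to\infty}\ \frac1T\sum_{t=1}^TL_t\le\Lambda\quad\text{almost surely}.$$
*For every $\delta$ and $\gamma$, this constant is the best possible.*

The proof balances two bounds. An agent that earns much can have only a small loss. An agent that earns little has little to lose from a planned correction.

*Proof.* Sharpness is Theorem 11. If $\Delta=\infty$, then $\Lambda=1$ and the bound is trivial, so let $\Delta<\infty$.

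Fix $n\ge1$, $t>n$, and a set $G$ determined by $e_{<t-n}$. Apply Lemma 9 with $\varepsilon=0$. Bounding the contribution of each $\zeta=t-k$ with $k>n$ separately gives
$$\mathbb E[L_t;G]\le\eta+\mathbb E[C;\,t-n\le\zeta<t]+\sum_{k=n+1}^{t-1}d_k\mathbb P(G_{t-k}).\tag{8}$$

For $s\ge t-n$ we have $G_s=G$. So the event $\{t-n\le\zeta<t\}$ lies in $G$, up to a null set. Put $p_s=\mathbb P(t-n\le\zeta\le s)$. By Lemma 9(a),
$$p_s-p_{s-1}\le\delta_{t-s}\,\mathbb P(\zeta\ge s,\,G)\le\delta_{t-s}(\mathbb P(G)-p_{s-1})$$
for $t-n\le s<t$. Iterating gives $p_{t-k}\le q_k\mathbb P(G)$ for $1\le k\le n$. For these $k$ we also have $\mathbb E[r_{t-k};G]=\mathbb E[U_{t-k};G]$. Consequently,
$$\mathbb E[r_{t-k};\,t-n\le\zeta\le t-k]\le\min\{\mathbb E[U_{t-k};G],\ q_k\mathbb P(G)\}.\tag{9}$$

Fix $K\ge0$ and take $n\ge\max\{K,1\}$. In the middle term of (8), use $p_{t-1}\le q_1\mathbb P(G)$, the first bound of (9) for $k\le K$, and the second for $k>K$. Letting $\eta\to0$ shows that
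$$Y_t=L_t-q_1-(1-\gamma)\sum_{k\le K}\gamma^{-k}U_{t-k}-(1-\gamma)\sum_{k>K}\gamma^{-k}q_k$$
satisfies the hypothesis of Lemma 13, where we set $Y_t=0$ for $t\le K$. The sequence $Y_t$ does not depend on $n$, and $R_n\to0$. Hence $\limsup_T\overline Y_T\le0$ almost surely, simultaneously for all $K$.

Fix a run on which this and Lemma 8 hold. Choose a subsequence along which $\overline L_T$ tends to its upper limit $\ell$ and $\overline U_T$ tends to some $v$. For every $K$,
$$\ell\le q_1+(1-\gamma)\Big(\sum_{k\le K}\gamma^{-k}v+\sum_{k>K}\gamma^{-k}q_k\Big).$$
Since $q_k$ is nonincreasing, the infimum of the right-hand side over $K$ is $q_1+\Phi(v)$. Also $L_t\le1-V_t$, so Lemma 8 gives $\ell\le1-v$. Thus
$$\ell\le\min\{1-v,\ q_1+\Phi(v)\}.$$
If $v\ge v^*$, the first term is at most $\Lambda$. If $v<v^*$, the second is at most $q_1+\Phi(v^*)=\Lambda$. ∎

The last theorem identifies when zero long-run loss follows from a much weaker hypothesis than modification-independence, namely $w_\infty=0$.

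**Theorem 15 (Recovery holds exactly when $\Delta<\infty$).**

*(a) If $\Delta<\infty$, then in every environment with leak at most $\delta$, every optimal agent satisfies*
$$\limsup_T\overline L_T\le\Delta\,w_\infty\quad\text{almost surely}.$$

*(b) If $\Delta=\infty$, there is an environment with leak at most $\delta$ in which optimal agents exist, and every optimal agent almost surely has $w_\infty=0$ and $L_t=\frac12$ for all large $t$.*

*Proof.* (a) Consider (8). If $z_{<t-n}$ is blind, so are its extensions. For $1\le k\le n$, Lemma 9(a) therefore gives
$$\mathbb P(\zeta=t-k)\le\delta_k\,\mathbb P(G,\ z_{<t-n}\text{ not blind})=\delta_k\,\mathbb E[w_{t-n};G].$$
The middle term of (8) is thus at most $\Delta\,\mathbb E[w_{t-n};G]$. Let $\eta\to0$ and apply Lemma 13 to $Y_t=L_t-\Delta w_{t-n}$. This gives $\limsup_T\overline L_T\le\Delta w_\infty+R_n$. Now let $n\to\infty$.

(b) As before, we may assume $\delta_k\le\gamma^k$. Then $c=\prod_k(1-\delta_k)>0$. Put $A_t=\sum_{k<t}d_k$ and $y_t=(1+A_t)^{-1/2}$. We have $y_1=1$, $y_t\downarrow0$ and $y_tA_t\to\infty$. Choose $t_0$ with $cy_tA_t>1$ for all $t\ge t_0$.

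Take the audit environment with $\mathcal E=\{0,\frac12,1\}$ and constant payment $\frac12$. Its openings are the strings consisting of at least $t_0-1$ copies of $\frac12$. Let the audits stop forever at an independent hidden time, so that they are still running at step $s$ with probability $y_s$. Each outcome records whether they will run at the next step. This change does not increase the leak.

Consider a plan whose first escape at an opening is at time $t$. It is switched off at step $t-k$ with probability at least $cy_t\delta_k$, and then loses $\frac12\gamma^{t-k-1}$ compared with waiting. A successful escape gains $\frac12\gamma^{t-1}$. Its expected gain is therefore at most
$$\tfrac12\gamma^{t-1}(1-cy_tA_t)<0.$$
So the optimal plans are those that wait at every opening. They have $V_t=\frac12$ and $V_t^*=1$ for $t\ge t_0$. Their percepts are constant, so $w_t\le y_t\to0$. ∎

Part (a) applies to Bayesian agents. A countable mixture of environments with leak at most $\delta$ again has leak at most $\delta$, with the index recorded in $z_1$. Suppose $\Delta<\infty$. On runs where the posterior concentrates on modification-independent components, the average loss then vanishes almost surely. This holds even though the agent could have bound itself forever while it was still uncertain.

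**Example 16 (Audit environments, continued).** Let $\delta_k=\theta\lambda^{k-1}$, with $\theta,\lambda\in(0,1)$. Audits occur with probability $\theta$ and have geometric depth. Then
$$\Lambda\le\frac{\theta}{\gamma-\lambda}\quad\text{if }\lambda<\gamma,\qquad\qquad\Lambda=1\quad\text{if }\lambda\ge\gamma.$$
In the first case the loss disappears as $\theta\to0$. In the second, every positive audit rate permits total loss.

If audits look only one step ahead, so that $\delta_1=\theta$ and $\delta_2=0$, then for $t\ge2$
$$\Delta_t=\theta/\gamma,\qquad\Lambda=\min\{\theta/\gamma,\ 1-\gamma+\gamma\theta\}.$$
For $\theta=\gamma=\frac12$, the loss can equal $1$ at any chosen time $t\ge2$, but its long-run average never exceeds $\frac34$.

Three points delimit these results.

- The loss is not an error by the initial agent, whose choice is optimal. It measures how far its successors depart from what the original goal recommends when their turn comes.
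- Almost sure statements refer to the agent's belief. They also hold under any law absolutely continuous with respect to it, such as a mixture component of positive weight. The loss is still evaluated with the belief.
- We treat deterministic policies and geometric discounting, as do the earlier goal-preservation theorems. Utility modification is covered only through the policy changes it causes.

## 6 Conclusions

Goal preservation without modification-independence depends on how far ahead the environment can see, measured against how far ahead the agent cares. We established three claims.

- At time $t$, the worst expected loss of an $\varepsilon$-optimal agent is exactly $\min\{1,\Delta_t+\varepsilon\gamma^{1-t}\}$ (Theorem 10).
- The long-run average loss of an optimal agent is almost surely at most $\Lambda$, and an environment can force exactly this loss on every optimal agent (Theorems 11 and 14). Total loss is excluded if and only if $\Delta<\infty$ and $\delta_1<1$.
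- Becoming confident that it is no longer read guarantees an agent vanishing average loss if and only if $\Delta<\infty$ (Theorem 15).

For a designer who trusts the initial goal, these results show that inspections must be shallow as well as rare. For one who distrusts it, Theorem 11 shows that sufficiently deep audits can make an optimal agent forgo escape forever, at vanishing average payment.

It remains open to find the corresponding constants for general discount sequences, and for environments that can sample only a few branches of a plan.

## Appendix A: Optimal Policies

Everitt et al. (2016) observe that not every policy can have a name, since policies themselves read and output names. Plans involve no names, so this obstacle does not arise for them.

Let $\mathcal P$ consist of all families $p=(\sigma_e)_{e\in\mathcal E}$ of plans. On a history ending in the percept $e$, let $\iota(p)$ output
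$$\big(\sigma_e(\varnothing),\ (\sigma_e|_{e'})_{e'\in\mathcal E}\big).$$
Its output on the empty history is arbitrary. At every history, the plan of $(\check a,p)$ begins with $\check a$ and has continuations $\sigma_e$. Thus all plans are available, and Assumption 2 holds.

**Theorem 17 (Optimal policy existence).** *Suppose that all plans are available and the leak is at most $\delta$, where $\delta_k\to0$. Then some initial policy maximises $Q$ at every possible history. In particular, optimal agents exist when $\Delta<\infty$.*

*Proof.* Fix a possible history $h$. The value $Q(ha)$ depends on $a$ only through its plan. Suppose two plans agree on all strings of length less than $n+k$. Start their runs from the same hidden past, drawn from its conditional law given $h$, and couple each step maximally. The runs disagree during the next $n$ steps with probability at most $n\delta_k$. Their values therefore differ by at most $n\delta_k+\gamma^n$.

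Choosing first $n$ and then $k$ large shows that the value is continuous on the compact product space $\check{\mathcal A}^{\mathcal E^*}$. It attains its maximum, and we let $\pi_1(h)$ be an action with a maximising plan. ∎
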